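# Rounding the Assignment Problem by Repeated Halving

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arora, Frieze and Kaplan showed how to round a fractional perfect matching in a bipartite graph with $n$ vertices on each side. With high probability, the result is a matching of $n-o(n)$ edges that nearly satisfies any polynomially many linear inequalities, fixed in advance, that held for the fractional matching. We give a short, self-contained proof of their theorem, including its near-linear running time and its $O(\log n\log\log n)$ parallel time.

The proof uses no decomposition into matchings and no merging. It samples a multigraph and halves the degrees until a matching remains. One elementary tail bound covers the whole process.

## 1 Introduction

Let $G=(V_1,V_2,E)$ be a bipartite graph with $|V_1|=|V_2|=n$. The *assignment constraints* for $G$ are

$$\sum_{e\ni v}x_e=1\quad\forall v\in V_1\cup V_2,\qquad\qquad x_e\ge 0\quad\forall e\in E. \tag{1}$$

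Their solutions are the *fractional perfect matchings*. Replacing "$=$" by "$\le$" gives the *fractional matchings*, and the integral ones among these are the *matchings*. The *Assignment Problem with Extra Constraints* (APEC) asks for an integral solution of (1) that also satisfies

$$a_kx\ge b_k,\qquad k=1,\dots,K, \tag{2}$$

where $K=\mathrm{poly}(n)$ and juxtaposition denotes the dot product.

APEC is NP-hard, but its fractional version is a linear program. Rounding the variables independently [RT87] nearly preserves (2), yet can violate (1) at a constant fraction of the vertices. The main theorem of Arora, Frieze and Kaplan [AFK02, Theorem 1.3] provides a dependent rounding that nearly preserves (2) and yields an almost perfect matching. This paper gives a simpler proof of that theorem (see Theorem 1.2).

The procedure of [AFK02] samples a multigraph of polylogarithmic degree, pads it to a regular one, and decomposes it into perfect matchings. It then merges these, two at a time, until one is left. Each merge needs tail estimates for the weight lost at breakpoints, for the lengths of the remaining paths, and for the coin tosses. The errors are accumulated by induction, and the analysis is repeated for coefficients of mixed sign.

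We keep the sampling and replace the rest by one operator, which halves all degrees by discarding edges. The operator makes its choices independently on groups of edges that are *always* small, and it keeps every edge with *exactly the same* probability. The weight of the surviving edges, suitably scaled, is therefore a martingale, and one inequality bounds its total deviation. Mixed signs are handled by subtraction. Neither Hall's theorem nor an edge-coloring algorithm is needed.

### 1.1 Related Work

Chekuri, Vondrák and Zenklusen [CVZ11] round $x^*$ to a matching with expectation exactly $(1-\gamma)x^*$ and with tail bounds independent of $n$. They write $x^*$ as a convex combination of matchings and merge these by swaps along short alternating paths. Their method also covers nonbipartite graphs and matroid intersection, which ours does not. The aim of exactly proportional marginals comes from their work. Bansal [B24] gives another proof for bipartite matchings, by a random walk whose steps come from semidefinite programs. Both algorithms run in polynomial time.

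**Previous work on halving.** Splitting degrees along alternating paths and cycles is a classical tool in edge coloring [G76]. It also underlies the algorithm of [LPV81] that [AFK02] uses for its decomposition. Doerr [D06] uses it for randomized rounding, one binary digit at a time, and [BKV26] uses it to preserve the weights of disjoint color classes. Fischer [F17] and Ahmadi, Kuhn and Oshman [AKO18] cut the paths into short pieces in order to round matchings in distributed networks.

The procedure closest to ours is that of Cohen and Roghani [CR26]. They sample a multigraph and halve it repeatedly, deleting randomly marked edges to keep the paths short. Their guarantee concerns the size of the matching. Random breakpoints already appear in [AFK02], and choosing cut locations within blocks of a path appears in [FDM26].

Thus sampling, halving and cutting are all known devices. Our contribution is to show that, with a cut that treats all edges equally, they suffice for the entire theorem and admit a very short analysis. The tail bound uses the standard exponential moment method, together with a composition rule for linear fractional maps that is familiar from branching processes [AN72].

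### 1.2 Arrangement Problems

The principal application of rounding in [AFK02] is to minimizing a polynomial over permutations. Degree two gives the Quadratic Assignment Problem. For completeness, Section 3 derives this application [AFK02, Theorem 1.1] in the following form.

**Theorem 1.1** *Fix integers $c,d\ge1$ and $0<\epsilon\le1$, and let $n$ be sufficiently large. Let $p$ be a polynomial of degree $d$ in the edge variables of $K_{n,n}$, with coefficients in $[-c,c]$, and let $\bar x$ minimize $p$ over perfect matchings. A randomized algorithm running in time $n^{O(c^2d^3\log n/\epsilon^2)}$ finds, with high probability, a perfect matching $z$ with $p(z)\le p(\bar x)+\epsilon n^d$.*

### 1.3 Rounding with Extra Linear Constraints

Let $|a_k|$ be the vector of absolute values of the entries of $a_k$, and let $A_k$ be its largest entry. The notation $\tilde O$ hides powers of $\log n$. By *with high probability* (**whp**) we mean with probability $1-O(n^{-\alpha})$ for any prescribed constant $\alpha$. Hidden constants may depend on $\alpha$ and on the exponent in $K=\mathrm{poly}(n)$. A fractional matching is given as the list of its $N$ nonzero entries, and tossing a biased coin takes one step.

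**Theorem 1.2** *There are numbers $q=q(n)\in(0,1)$ with $q=1-O(\log\log n/\log n)$, and a randomized algorithm, with the following property. Fix a fractional matching $x^*$ of $G$ and $K=\mathrm{poly}(n)$ real vectors $a_1,\dots,a_K$. Given $x^*$, the algorithm **whp** returns a matching $x$ of $G$ such that*

$$|a_kx-q\,a_kx^*|=O\Big(\sqrt{A_k\,|a_k|x^*}\,\log n+A_k\log^2n\Big),\qquad k=1,\dots,K. \tag{3}$$

*In particular, if $x^*$ satisfies (1) and (2), then **whp** $x$ has $n-o(n)$ edges and*

$$a_kx\ge q\,b_k-O(A_k\sqrt n\,\log n),\qquad k=1,\dots,K. \tag{4}$$

*The algorithm takes $\tilde O(N)$ sequential time, and $O(\log n\log\log n)$ time on an EREW PRAM with $\tilde O(N)$ processors.*

**Remark:** The sharper bound of [AFK02] for nonnegative coefficients also follows. If $a_k\ge0$, then $\sqrt{A_k\,a_kx^*}\,\log n\le a_kx^*/\log n+A_k\log^3n$. So (3) gives

$$|a_kx-a_kx^*|\le o(1)\,a_kx^*+O(A_k\log^3n),$$

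which handles both covering and packing constraints.

## 2 The Rounding Procedure

In this section we prove Theorem 1.2. The only tail bound used is Lemma 5.1, which is proved from first principles in Section 5.

**Notation:** Assume $n\ge3$, and let $\ell$ be the least power of two with $\ell\ge\ln n$. Put

$$\Delta=\ell^4,\qquad T=\log_2\Delta,\qquad q=(1-1/\ell)^{T+1}.$$

Then $T=O(\log\log n)$ and $q\ge1-(T+1)/\ell$, as required. For a weight vector $w$ and a multigraph $H$ made of copies of edges of $G$, let $w(H)$ be the total weight of the copies.

The procedure runs SAMPLE once, applies HALVE $T$ times, and returns the resulting multigraph $M$.

### 2.1 The sampling phase

This is the oversampling step of [AFK02], scaled down slightly to leave room for fluctuations in the degrees.

> SAMPLE:
>
> **Given:** A fractional matching $x^*$.
>
> **Procedure:** Make $\Delta$ copies of each edge $e$ with $x^*_e>0$. Keep each copy independently with probability $(1-1/\ell)x^*_e$.

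**Lemma 2.1** *With high probability, all degrees in the sampled multigraph are at most $\Delta$.*

**Proof.** A degree is a sum of independent $0/1$ variables, and its mean $\mu$ is at most $(1-1/\ell)\Delta$. Hence $\sqrt\Delta-\sqrt\mu\ge\sqrt\Delta/(2\ell)=\ell/2$. By Lemma 5.1 with $m=B=1$, the degree exceeds $\Delta$ with probability at most $2e^{-\ell^2/4}\le 2n^{-(\ln n)/4}$. Sum over the $2n$ vertices. ■

### 2.2 The halving operator

> HALVE:
>
> **Given:** A bipartite multigraph.
>
> **Procedure:**
>
> *Pair.* At each vertex, group the incident edges into pairs of *partners*, leaving at most one edge over. An edge has at most one partner at each end, so the edges link up into disjoint open or closed *chains*. Number the edges $1,2,3,\dots$, one chain after another, in order along each chain.
>
> *Cut.* Cover these numbers by the *blocks* $\{1,\dots,\ell\},\{\ell+1,\dots,2\ell\},\dots$. In each block independently, choose one of the $\ell$ numbers uniformly, and delete the edge with that number if there is one. Call a maximal set of remaining edges connected through partners a *piece*.
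>
> *Toss.* For each piece independently, toss a fair coin to keep either its odd-numbered edges or its even-numbered edges.

**Lemma 2.2** *For every outcome of the random choices:*

*(a) a vertex of degree $D$ is left with degree at most $\lceil D/2\rceil$;*

*(b) every piece has at most $4\ell$ edges.*

**Proof.** (a) The links of a chain occur alternately in $V_1$ and $V_2$, so a closed chain has even length. Hence partners always have numbers of opposite parity. If two partners both survive Cut, they lie in the same piece, and Toss keeps only one of them.

(b) A run of consecutively numbered edges that survive Cut cannot fill a block. It therefore meets at most two blocks and has at most $2\ell$ edges. A piece is one such run, or two if it wraps around the end of a closed chain. ■

Since $\Delta=2^T$, Lemmas 2.1 and 2.2(a) show that $M$ is a matching **whp**.

### 2.3 The weight of the output

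The procedure is defined whatever the sampled degrees are, so the next lemma does not condition on the event of Lemma 2.1.

**Lemma 2.3** *Let $w$ have entries in $[0,W]$, and put $\mu=q\,wx^*$ and $B=10\ell W$. For every $\tau>0$, with probability at least $1-2e^{-\tau}$,*

$$|w(M)-\mu|\le2\sqrt{B\tau\mu}+B\tau.$$

**Proof.** We may assume $W>0$. The procedure has $m=2T+1$ random steps: SAMPLE, followed by Cuts and Tosses in alternation. Let $H_i$ be the multigraph after step $i$. Whatever happened earlier, step $i\ge2$ keeps each edge of $H_{i-1}$ with probability exactly $p_i$, where $p_i=1-1/\ell$ for a Cut and $p_i=1/2$ for a Toss. Define

$$r_i=p_{i+1}\cdots p_m,\qquad S_i=r_i\,w(H_i)\qquad(1\le i\le m).$$

Then $S_m=w(M)$. For $i\ge2$, the mean of $S_i$ given the earlier steps is $r_ip_i\,w(H_{i-1})=S_{i-1}$. Also,

$$\mathbf E[S_1]=\Big(\frac{1-1/\ell}{2}\Big)^{T}\Delta\,(1-1/\ell)\,wx^*=\mu.$$

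Given the earlier steps, $S_i$ is a sum of independent nonnegative terms, one for each group of edges in the table below. Here $t$ counts the applications of HALVE backwards, so the last one has $t=1$.

| Step $i$ | Groups | Edges in a group | $r_i$ | Each term is at most |
|---|---|---|---|---|
| SAMPLE | single copies | $1$ | $\le1$ | $W$ |
| Cut $t$ | blocks | $\le\ell$ | $\le2^{-t}$ | $\ell W2^{-t}$ |
| Toss $t$ | pieces | $\le4\ell$ | $\le2^{1-t}$ | $8\ell W2^{-t}$ |

Over all steps, the last column sums to at most $W+9\ell W\le B$. By Lemma 5.1, $|\sqrt{w(M)}-\sqrt\mu|\le\sqrt{B\tau}$ with probability at least $1-2e^{-\tau}$. In that case $\sqrt{w(M)}+\sqrt\mu\le2\sqrt\mu+\sqrt{B\tau}$. Multiply the two inequalities. ■

**Proof of Theorem 1.2.** Let $x$ be the incidence vector of $M$, which is a matching **whp**. Write $a_k=a_k^+-a_k^-$, where $a_k^\pm\ge0$ and $a_k^++a_k^-=|a_k|$. Apply Lemma 2.3 to these $2K$ vectors, with $W=A_k$ and $\tau=\ln K+\alpha\ln n$, so that $B\tau=O(A_k\log^2n)$. All $2K$ estimates hold with probability at least $1-4n^{-\alpha}$. Subtracting the estimate for $a_k^-$ from the one for $a_k^+$ gives (3).

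Now suppose $x^*$ satisfies (1) and (2). Since $|a_k|x^*\le A_kn$ and $q\,a_kx^*\ge q\,b_k$, inequality (4) follows. Including the all-ones vector among the $a_k$ shows that $M$ has at least $qn-O(\sqrt n\log n)=n-o(n)$ edges.

It remains to bound the time. There are never more than $h=\Delta N=\tilde O(N)$ edges. Sequentially, HALVE sorts the edges by their endpoints and walks along the chains, so the whole procedure takes $\tilde O(N)$ time.

On an EREW PRAM with $O(h)$ processors, sorting [C88], prefix computations, and pointer jumping on disjoint lists [J92] each take $O(\log h)=O(\log n)$ time. SAMPLE only copies edges and tosses coins. HALVE needs a constant number of these primitives:

1. Sort the edges by each endpoint in turn to form the pairs.
2. Create an item $(e,s)$ for each edge $e$ and each $s\in\{1,2\}$. Let it point to $(f,3-s)$ if $f$ is the partner of $e$ at its end in $V_s$. Each chain gives two disjoint lists, one for each direction.
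3. Find the least item of every list by pointer jumping. For each chain, keep the list whose least item is smaller, open it at that item if it is cyclic, and rank it. Sorting by least item and then by rank numbers the edges.
4. Perform Cut with one processor per block. Repeat steps 2 and 3 on the survivors to group them by piece, and distribute one coin per piece by a prefix computation.

The total parallel time is $O(T\log n)=O(\log n\log\log n)$. ■

**Remark:** Equal survival probabilities are what make mixed signs harmless. If they varied from edge to edge by a factor $1\pm1/\ell$, the mean of $a_kx$ could shift by about $A_kn/\ell$, far more than (4) allows. This is why Cut treats short chains exactly as it treats long ones.

## 3 Application to Degree-$d$ Arrangement

We prove Theorem 1.1. As in [AFK02], the method is to combine rounding with the exhaustive sampling of Arora, Karger and Karpinski [AKK99].

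At any perfect matching, the terms of $p$ of degree less than $d$ contribute $O(n^{d-1})$. Write the remaining part as $P(x,\dots,x)$, where $P$ is a $d$-linear form with coefficients in $[-c,c]$. A *slice* of $P$ is a linear function obtained by fixing all arguments but one to standard basis vectors. There are at most $dn^{2d-2}$ slices.

Suppose a perfect matching $z$ satisfies $|az-a\bar x|\le\gamma n$ for every slice $a$. Change the arguments of $P$ from $\bar x$ to $z$ one at a time. Each change is a sum of $n^{d-1}$ differences of the form $az-a\bar x$, so

$$p(z)\le p(\bar x)+d\gamma n^d+O(n^{d-1}). \tag{5}$$

Put $\delta=\epsilon/(3d)$. For a sequence of $s$ edges, let $y$ be $n/s$ times the sum of their basis vectors. If the edges are drawn independently and uniformly from $\bar x$, then $ay/n$ is an average of $s$ independent variables in $[-c,c]$ with mean $a\bar x/n$. Hoeffding's inequality [H63] gives

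$$\mathbf{Pr}\big[\,|ay-a\bar x|>\delta n\,\big]\le2e^{-s\delta^2/(2c^2)}.$$

So for a suitable $s=O(c^2d^3\log n/\epsilon^2)$, some sequence is *good*, meaning that $|ay-a\bar x|\le\delta n$ for all slices.

The algorithm tries all $n^{2s}$ sequences. For each, it uses linear programming to look for a fractional perfect matching $x^*$ with $|ax^*-ay|\le\delta n$ for all slices. If there is one, it rounds $x^*$ by Theorem 1.2 and, if the result is a matching, completes it arbitrarily to a perfect matching $z$. It returns the best $z$ found.

For a good sequence the linear program is feasible, since $\bar x$ solves it. By Theorem 1.2, **whp** the rounding changes every slice by $o(n)$, and the completion adds only $o(n)$ edges. Thus (5) holds with $\gamma=2\delta+o(1)$, which gives $p(z)\le p(\bar x)+\epsilon n^d$ for large $n$. The running time is $n^{2s+O(d)}$. ■

## 4 Conclusion

The rounding theorem of [AFK02] follows from two facts about HALVE: it halves the degrees, and it discards edges at a uniform rate in small independent groups. Bipartiteness enters the analysis only through the evenness of closed chains. We have not addressed derandomization, nor the polynomial-time schemes of [AFK02] for particular dense problems, which do not rely on the rounding theorem.

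## 5 A Chernoff Bound for Several Steps

Chernoff's bound for a sum of independent variables depends on an upper bound for the terms. The following lemma shows that when such sums are formed one after another, each with the previous one as its mean, these upper bounds add.

**Lemma 5.1** *Consider a random process with $m$ steps. Let $S_0=\mu$ be a constant, and let $S_i$ be determined by the first $i$ steps. Suppose there are constants $\beta_1,\dots,\beta_m>0$ such that, given any outcome of the first $i-1$ steps, $S_i$ has mean $S_{i-1}$ and is a finite sum of independent variables with values in $[0,\beta_i]$. If $B\ge\sum_i\beta_i$, then for every $u>0$,*

$$\mathbf{Pr}\Big[\,\big|\sqrt{S_m}-\sqrt\mu\big|>u\,\Big]\le2e^{-u^2/B}.$$

**Proof.** We may assume $B=\sum_i\beta_i$. We may also assume $\mu>0$, since otherwise $S_m=0$ almost surely.

For $\lambda<1/\beta$, put $f_\beta(\lambda)=\lambda/(1-\beta\lambda)$. If $0\le Y\le\beta$, then convexity and the inequality $e^z\le1/(1-z)$, valid for all $z<1$, give

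$$\mathbf E[e^{\lambda Y}]\le1+\frac{e^{\lambda\beta}-1}{\beta}\,\mathbf E[Y]\le1+f_\beta(\lambda)\,\mathbf E[Y]\le e^{f_\beta(\lambda)\mathbf E[Y]}.$$

Multiply over the terms of $S_i$, and then average over the first $i-1$ steps. For $\lambda<1/\beta_i$ this yields

$$\mathbf E[e^{\lambda S_i}]\le\mathbf E\big[e^{f_{\beta_i}(\lambda)S_{i-1}}\big].$$

If $\lambda<1/(\beta+\beta')$, then $f_\beta(\lambda)<1/\beta'$ and $f_{\beta'}(f_\beta(\lambda))=f_{\beta+\beta'}(\lambda)$. Applying the last display for $i=m,\dots,1$ therefore gives

$$\mathbf E[e^{\lambda S_m}]\le e^{f_B(\lambda)\mu}\qquad\text{for all }\lambda<1/B.$$

Given $s>0$, choose $\lambda=(1-\sqrt{\mu/s})/B$. This has the sign of $s-\mu$, and

$$f_B(\lambda)\mu-\lambda s=\lambda(\sqrt{\mu s}-s)=-(\sqrt s-\sqrt\mu)^2/B.$$

By Markov's inequality, $e^{-(\sqrt s-\sqrt\mu)^2/B}$ bounds $\mathbf{Pr}[S_m\ge s]$ when $s>\mu$, and bounds $\mathbf{Pr}[S_m\le s]$ when $s<\mu$. Take $\sqrt s=\sqrt\mu+u$ for the upper tail. For the lower tail take $\sqrt s=\sqrt\mu-u$ if $u<\sqrt\mu$; otherwise that tail is empty. ■
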